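# Installing Strict Equilibria with Restricted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated behavior is a strict equilibrium of some game exactly when different recommendations give a player different beliefs about the others. We determine what remains of this characterization when rewards are restricted and the strictness gap must be large. Let the reward for each of a player's $m$ actions be a constant plus a member of $\mathcal F$, an arbitrary closed, convex, symmetric class of $[-1,1]$-valued functions of the other players' actions. If $\mathcal F$ separates every two of the player's beliefs by $\delta$, then some such reward has gap $\delta^2/(8\ln m)$. In the worst case this is optimal up to a constant for $m^{-1/2}\le\delta\le1$. It extends to Markov policies, with no dependence on the horizon or the transitions. For each fixed class and small fixed $\delta$, the worst-case gap is either bounded away from zero or of order exactly $1/\log m$, according to whether the dual class is online learnable. Finally, we consider efficiently samplable behaviors with exponentially many actions. Efficient pairwise tests always yield a polynomial-size reward with an inverse-polynomial gap on most recommendations if and only if (non-uniform, infinitely-often) one-way functions do not exist.

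## 1 Introduction

A designer who recommends a joint behavior wants disobedience to be costly. McMahan, Wu, Chen, Zhu, and Xie [15] showed that rewards can make every deviation strictly worse if and only if any two actions recommended to a player induce different conditional distributions over the other players' actions.

Two obstacles stand between this characterization and its use. First, boundedly rational agents ignore small losses, and the gap guaranteed in [15] can be exponentially small in the number of players. Second, the witness reward is an arbitrary table over joint actions. A real toll may see only a few sensors, may have to be a sum of pairwise terms, or may have to be computed by a small program.

Under such a restriction, one condition is plainly necessary: for each pair of recommendations, some permitted function must tell the two beliefs apart. Whether this suffices for a useful gap is less clear. Each action has a single reward, which must beat $m-1$ competitors at once. Dividing that reward among $m-1$ tests shrinks the guaranteed gap by a factor of $m$.

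**Our Contributions.** We show that the true loss is logarithmic. In items 1–3, the reward for an action is a constant plus a member of a closed, convex, symmetric class $\mathcal F$ of $[-1,1]$-valued functions.

1. *Pairwise tests suffice for every class.* If $\mathcal F$ separates the conditionals by $\delta$, a gap of $\delta^2/(8\ln m)$ is achievable (Theorem 1). The same gap is achievable for Markov policies, under every transition kernel (Corollary 3).
2. *The bound is optimal.* For $m^{-1/2}\le\delta\le 1$, it can be improved by at most a constant, even if all bounded functions are permitted (Theorem 2).
3. *There are only two rates.* If the dual of $\mathcal F$ is online learnable, the gap need not decay with $m$. Otherwise, for each small fixed $\delta$, its worst-case order is exactly $1/\log m$ (Theorem 3).
4. *Cryptography is the only obstacle to efficiency.* Let actions be bit strings and the target be efficiently samplable. Without one-way functions, inverse-polynomial separation yields polynomial-size rewards with an inverse-polynomial gap on almost all recommendations. With one-way functions, there is a target with perfect efficient pairwise tests for which such rewards attain such a gap on only a negligible fraction of recommendations (Theorem 4). One-way functions are meant in the non-uniform, infinitely-often sense.

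### 1.1 Related Work

The characterization by distinct conditionals appears in [15] and in Kizilkale, Rodriguez, and Vohra [14]. Awaya and Krishna [1] show that a common reward suffices. These constructions use unrestricted proper scoring rules and are related to the mechanisms of Crémer and McLean [5]. Han et al. [8] study game redesign with discrete rewards, and [4, 9] optimize bounded scoring rules for information acquisition. Entropy-type bounds are natural when a logarithmic score is available. The point of Theorem 1 is that $\mathcal F$ need not contain anything resembling a likelihood.

Our duality lemma follows Rochet [22] and Rahman [19]. Entropy is a standard tool for bounding the variation of belief martingales [17] and of harmonic functions [2]. The link between deep trees, martingales, and uniformly convex functions is classical [18, 20], and Srebro, Sridharan, and Tewari [23] connect it to online learning. The qualitative part of Theorem 3 belongs to that tradition. Its new content is the exact rate. Note that a regularizer for online learning needs bounded *values*, whereas a reward needs *subgradients* that lie in $\mathcal F$.

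Goldreich [6] showed that statistical and computational distinguishability differ, for samplable distributions, exactly when pseudorandom generators exist. Our negative result does not follow from this, because every two of our conditionals are efficiently distinguishable. It combines the tree of [7], the key erasure of forward-secure cryptography [3], and Naor's commitment [16]. Our positive result uses the sampling and counting methods of [11, 12, 13].

## 2 Restricted Rewards

**Behaviors.** A mediator draws a joint action from $\sigma\in\Delta(\mathcal A_1\times\dots\times\mathcal A_n)$ and privately recommends each coordinate. Player $i$'s reward appears only in player $i$'s incentive constraints, so we treat one player at a time. Write $Y=\mathcal A_{-i}$. Label the actions recommended with positive probability $1,\dots,m$, with $m\ge2$, and let $\sigma_j\in\Delta(Y)$ be the *conditional* given recommendation $j$.

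**Gaps.** A reward assigns a function $u_j:Y\to\mathbb R$ to each action $j$. Writing $\langle q,f\rangle=\sum_y q(y)f(y)$, the loss from playing $k$ when told $j$ is
$$\operatorname{gap}(j,k)=\langle\sigma_j,\,u_j-u_k\rangle .$$
The *gap* of the reward is the minimum over $j\ne k$. The behavior is a *strict correlated equilibrium* (sCE) if every player's gap is positive. If the $u_j$ take values in $[-2,2]$, an action that is never recommended can be given the constant reward $-3$, and it then loses at least $1$. We therefore ignore such actions until Section 5.

**Definition 1 (Reward Classes).** A *class* is a nonempty set $\mathcal F\subseteq[-1,1]^Y$ that is closed, convex, and symmetric ($\mathcal F=-\mathcal F$). An *$\mathcal F$-reward* has the form $u_j=f_j+b_j$, with $f_j\in\mathcal F$ and $b_j\in\mathbb R$. We define
$$\|q\|_{\mathcal F}=\max_{f\in\mathcal F}\langle q,f\rangle,\qquad d_{jk}=\|\sigma_j-\sigma_k\|_{\mathcal F}.$$
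The conditionals are *$\delta$-separated* if $d_{jk}\ge\delta$ for all $j\neq k$.

**Example 1 (Classes).**

1. *Bounded rewards.* If $\mathcal F=[-1,1]^Y$, then $d_{jk}$ is the $\ell_1$ distance.
2. *Structured rewards.* We may intersect $[-1,1]^Y$ with a subspace, such as the polymatrix rewards or the functions of an observed statistic.
3. *Tests.* We may take the convex hull of finitely many tests and their negatives.
4. *Insensitive rewards.* We may require that changing one opponent's action changes $f$ by at most $1/(n-1)$.

**Observation 1 (Necessity).** Every $\mathcal F$-reward satisfies
$$\operatorname{gap}(j,k)+\operatorname{gap}(k,j)=\langle\sigma_j-\sigma_k,f_j-f_k\rangle\le 2d_{jk}.$$
Hence its gap is at most $\min_{j\ne k}d_{jk}$.

**Remark 1 (Symmetry).** Our results need the symmetry assumption. Let $Y=\mathbb Z_m$, let $\sigma_j$ be the point mass at $j$, and permit only convex combinations of the functions $y\mapsto((y-c)\bmod m)/m$. For every two beliefs, one of these functions differs on them by at least $1/2$. However,
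$$\sum_j\operatorname{gap}(j,j+1)=\sum_j \big(f_j(j)-f_j(j-1)\big)\le1,$$
so the gap is at most $1/m$.

## 3 Gap Characterizations

### 3.1 sCE

By duality, a large gap can fail only because some random deviation moves beliefs far while remaining nearly invisible to $\mathcal F$. Run backwards, such a deviation is a Markov chain on the beliefs with small drift. We cancel the drift exactly by letting the chain stop, at a rate equal to the size of the drift. Each long move then reveals information about where the chain will stop, and there are only $\ln m$ nats to reveal.

**Theorem 1 (sCE Installability).** *For every class $\mathcal F$ and all conditionals $\sigma_1,\dots,\sigma_m$, there is an $\mathcal F$-reward with values in $[-2,2]$ such that*
$$\operatorname{gap}(j,k)\ \ge\ \frac{d_{jk}^2}{8\ln m}\qquad\text{for all } j\ne k .$$
*More generally, for every positive probability vector $w\in\Delta([m])$, there are $f_j\in\ln(1/w_j)\,\mathcal F$ and $b_j\in\mathbb R$ such that $u_j=f_j+b_j$ has $\operatorname{gap}(j,k)\ge d_{jk}^2/8$ for all $j\neq k$.*

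Thus, if $\delta=\min_{j\neq k} d_{jk}$, the best gap lies between $\delta^2/(8\ln m)$ and $\delta$. Taking $w$ to be the player's marginal, the average scale of the $f_j$ is the entropy of the recommendation.

A *circulation* is a nonnegative matrix $(x_{jk})$ with zero diagonal such that $\sum_jx_{jk}=\sum_jx_{kj}=:X_k$ for every $k$. Its *drifts* are
$$D_k=\sum_jx_{jk}(\sigma_k-\sigma_j).$$

**Lemma 1 (Duality).** *Let $L_k\ge0$ and $g_{jk}\in\mathbb R$. Suppose that every circulation satisfies*
$$\sum_{j,k}x_{jk}g_{jk}\le\sum_kL_k\|D_k\|_{\mathcal F}.$$
*Then there are $f_k\in L_k\mathcal F$ and $b_k\in\mathbb R$ with $\operatorname{gap}(j,k)\ge g_{jk}$ for all $j\neq k$.*

*Proof.* Put $\ell_{jk}=\langle\sigma_j,f_j-f_k\rangle-g_{jk}$. For a circulation $x$,
$$\sum_{j,k}x_{jk}\ell_{jk}=\sum_k\langle D_k,f_k\rangle-\sum_{j,k}x_{jk}g_{jk}.$$
By hypothesis, the maximum of this expression over $f\in\prod_kL_k\mathcal F$ is nonnegative. The expression is affine in $f$ and linear in $x$, and the circulations of total mass one form a compact convex set. By the minimax theorem, a single $f$ makes it nonnegative for all circulations.

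For this $f$, the complete digraph with lengths $\ell_{jk}$ has no negative cycle. Let $b_k$ be the shortest-path distance from vertex $1$ to vertex $k$. Then $\ell_{jk}+b_j-b_k\ge0$, which is the claim. ∎

*Proof of Theorem 1.* For the general statement, Lemma 1 shows that it suffices to prove, for every circulation,
$$\sum_{j,k}x_{jk}d_{jk}^2\le 8\sum_k\|D_k\|_{\mathcal F}\ln(1/w_k).\tag{1}$$

**Cancelling the drift.** Fix $\xi>0$ and define
$$\kappa_k=\|D_k\|_{\mathcal F}+\xi,\qquad z_k=\sigma_k+D_k/\kappa_k .$$
The vector $z_k$ may have negative entries, but $\|z_k\|_{\mathcal F}\le2$. By the definition of $D_k$,
$$(X_k+\kappa_k)\,\sigma_k=\sum_jx_{jk}\sigma_j+\kappa_kz_k.\tag{2}$$

Consider the chain that, at state $k$, moves to $j$ with probability $x_{jk}/(X_k+\kappa_k)$ and otherwise stops. It stops almost surely. Let $h_k\in\Delta([m])$ be the law of the state at which it stops, when started at $k$. Writing $e_k$ for the point mass at $k$,
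$$(X_k+\kappa_k)\,h_k=\sum_jx_{jk}h_j+\kappa_ke_k.\tag{3}$$

Viewed as a linear system in the $\sigma_k$, (2) is strictly diagonally dominant and so has a unique solution. By (3), the vectors $\sum_lh_k(l)z_l$ also solve it. Hence $\sigma_k=\sum_lh_k(l)z_l$. The triangle inequality and Pinsker's inequality now give
$$d_{jk}^2\le4\|h_j-h_k\|_1^2\le8\,\mathrm{KL}(h_j\,\|\,h_k).\tag{4}$$

**Counting information.** Let $\operatorname{Ent}$ denote Shannon entropy. Every mixture $h=\sum_r\alpha_rg_r$ satisfies
$$\operatorname{Ent}(h)=\sum_r\alpha_r\big[\operatorname{Ent}(g_r)+\mathrm{KL}(g_r\|h)\big].$$
Apply this to (3) and drop the nonnegative term for $e_k$:
$$(X_k+\kappa_k)\operatorname{Ent}(h_k)\ge\sum_jx_{jk}\big[\operatorname{Ent}(h_j)+\mathrm{KL}(h_j\|h_k)\big].$$
Now sum over $k$. Since $\sum_kx_{jk}=X_j$, the terms $X_k\operatorname{Ent}(h_k)$ cancel. Using Gibbs' inequality,
$$\sum_{j,k}x_{jk}\mathrm{KL}(h_j\|h_k)\le\sum_k\kappa_k\operatorname{Ent}(h_k)\le\sum_{k,l}\kappa_kh_k(l)\ln(1/w_l).$$
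Summing (3) over $k$ gives $\sum_k\kappa_kh_k(l)=\kappa_l$. The right-hand side therefore equals $\sum_l\kappa_l\ln(1/w_l)$. Combining this with (4) and letting $\xi\to0$ proves (1).

For the first statement, take $w$ uniform and divide the reward by $\ln m$. All gaps are nonnegative, so $b_k-b_j\le\langle\sigma_j,f_j-f_k\rangle\le2$. A common shift then puts every $b_j$ in $[-1,1]$. ∎

**Algorithmic Interpretation.** The designer never needs a table over joint actions. One test per pair is enough, and each action ends up using only polylogarithmically many of the tests.

**Corollary 1.** *Suppose we can sample each $\sigma_j$ and evaluate tests $t_{jk}:Y\to[-1,1]$ with $\langle\sigma_j-\sigma_k,t_{jk}\rangle\ge\delta$. With $\operatorname{poly}(m,1/\delta,\log(1/\beta))$ operations, we can find a reward that has gap at least $\delta^2/(32\ln m)$ with probability $1-\beta$. Each $u_j$ is a constant plus an average of $O(\delta^{-4}\log^2m\,\log(m/\beta))$ signed tests.*

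*Proof.* Let $\mathcal F=\operatorname{conv}\{\pm t_{jk}\}$ and $\gamma=\delta^2/(8\ln m)$. Estimate every $\langle\sigma_l,t_{jk}\rangle$ to within $\gamma/8$. Maximizing the estimated gap is a linear program with $O(m^3)$ variables. By Theorem 1 its value is at least $3\gamma/4$, so its solution has true gap at least $\gamma/2$.

Each $f_k$ is a distribution over signed tests. Replace it by the average of $O(\gamma^{-2}\log(m/\beta))$ independent draws. By Hoeffding's inequality and a union bound, with the required probability every $\langle\sigma_j,f_k\rangle$ changes by at most $\gamma/8$. This leaves a gap of $\gamma/4$. ∎

Restricted classes also answer questions about unrestricted rewards. Let $\delta$ be the least expected fraction of the opponents' actions that must be altered to turn one of the conditionals into another. A *$\rho$-adversary* sees all recommendations and alters the opponents' actions. Given the player's recommendation, it alters an expected fraction of at most $\rho$.

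**Corollary 2 (Rogue Players).** *If $\rho<\delta^2/(16\ln m)$, some reward makes obedience strictly optimal against every $\rho$-adversary. If $\rho\ge\delta$, no reward does.*

*Proof.* Apply Theorem 1 to the insensitive rewards of Example 1. By Kantorovich duality, the conditionals are $\delta$-separated for this class. The adversary changes each expected reward by at most $\rho$, so every gap stays positive.

If $\rho\ge\delta$, the adversary can turn some $\sigma_j$ into $\sigma_k$. The actions $j$ and $k$ cannot both be strictly optimal against $\sigma_k$. ∎

### 3.2 sMPCE

In a finite-horizon Markov game, a Markov policy $\pi$ draws fresh recommendations from $\pi_h(s)$ at time $h$ in state $s$. It is a *strict Markov-perfect correlated equilibrium* (sMPCE) if disobeying is strictly worse at every stage $(h,s)$. We make every continuation value zero, so that the stages do not interact. The class may vary with the player and the stage.

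**Corollary 3 (sMPCE Installability).** *Suppose each player has at most $m$ actions, and each player's conditionals under each $\pi_h(s)$ are $\delta$-separated, with $0<\delta\le2$. Then there are stagewise $\mathcal F$-rewards with values in $[-5,5]$ that have the following property under every transition kernel. From any stage, any unilateral deviation, even a history-dependent one, loses at least $\delta^2/(8\ln m)$ times its expected number of disobeyed recommendations.*

*Proof.* At each stage, use the reward of Theorem 1, or the zero reward if only one action is recommended. Give $-3$ to unrecommended actions. Then subtract the mean reward under $\pi_h(s)$.

Given any history, obedience now earns expected reward zero at the current step. Playing $k\ne j$ when told $j$ lowers the conditional expected reward by at least $\delta^2/(8\ln m)$. Summing over the steps proves the claim. ∎

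## 4 Optimal Strictness

In this section $Y$ may be infinite. Classes are closed in the product topology, and beliefs have finite support. Restricting to the union of the supports shows that Section 3.1 still applies. Any finite family of beliefs is the family of conditionals of some behavior.

Our upper bounds on the gap come from martingales that pass through many conditionals.

**Lemma 2.** *Let $v_0,\dots,v_T$ be a martingale of beliefs, and let $J_0,\dots,J_T$ be an adapted sequence of actions. Suppose that $v_0=\sigma_{J_0}$, and that $v_t=\sigma_{J_t}$ whenever $J_t\neq J_{t-1}$. Then any $\mathcal F$-reward with gap $\gamma\ge0$ satisfies*
$$\gamma\cdot\mathbb E\,\big|\{t:J_t\ne J_{t-1}\}\big|\le2 .$$

*Proof.* Let $M_t=\langle v_t,u_{J_t}\rangle$. By the martingale property,
$$\mathbb E[M_t-M_{t-1}]=\mathbb E\langle v_t,u_{J_t}-u_{J_{t-1}}\rangle\ge\gamma\Pr[J_t\ne J_{t-1}].$$
Since $J_0$ is optimal against $v_0$, we also have $M_T-M_0\le\langle v_T-v_0,u_{J_T}\rangle\le2$. ∎

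### 4.1 Bounded Rewards

The hard instance learns about $\log m$ bits, one at a time, each by a random walk with steps of order $\delta$.

**Theorem 2 (Tightness).** *Let $m\ge256$ and $m^{-1/2}\le\delta\le1$. There are at most $m$ beliefs on a finite set $Y$, at pairwise $\ell_1$ distance at least $\delta$, for which every $[-1,1]^Y$-reward has gap at most $32\,\delta^2/\log_2m$.*

*Proof.* Let $K=\lfloor1/\delta\rfloor$ and $d=\lfloor\log_2(m/2K)\rfloor$. Then $K\ge1/(2\delta)$ and $d\ge\frac14\log_2m$. Put $Y=\{0,1\}^d$.

For a string $w$ of length less than $d$, let $[w,p]$ be the belief that $y$ begins with $w$, that the next bit is $1$ with probability $p$, and that the remaining bits are uniform. Our beliefs are the $[w,p]$ with $p\in\{\frac1{2K},\dots,\frac{2K-1}{2K}\}$, together with all point masses. There are at most $2K2^d\le m$ of them.

Two beliefs with the same support are at distance at least $1/K$. If the supports differ, they are disjoint or nested. In the nested case, the belief with the larger support has mass at least $1/(2K)$ outside the smaller one. So all distances are at least $1/K\ge\delta$.

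Start at $[\varnothing,\frac12]$ and move $p$ by fair steps of $\pm\frac1{2K}$. When $p$ reaches $c\in\{0,1\}$, the belief is either $[wc,\frac12]$, from which we continue, or a point mass, at which we stay. This is a martingale. Each bit takes $K^2$ steps in expectation, and every step changes the belief. Lemma 2 with $T\to\infty$ gives
$$\gamma\le \frac{2}{dK^2}\le\frac{32\,\delta^2}{\log_2m}.\qquad∎$$

### 4.2 General Classes

We next ask which classes suffer the logarithm. Let $\Gamma_{\mathcal F}(m,\delta)$ be the infimum, over $\delta$-separated families of at most $m$ beliefs, of the best gap of an $\mathcal F$-reward.

**Definition 2 (Shallow Classes).** An *$\alpha$-tree* is a complete binary tree whose leaves carry points $y\in Y$ and whose internal nodes carry pairs $(f,r)\in\mathcal F\times\mathbb R$. At each internal node, $f(y)\ge r+\alpha/2$ on the leaves of the right subtree, and $f(y)\le r-\alpha/2$ on those of the left. The class is *shallow* if, for each $\alpha>0$, its $\alpha$-trees have bounded depth.

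Equivalently, the dual class $\{f\mapsto f(y):y\in Y\}$ has finite sequential fat-shattering dimension at every scale. This is the standard criterion for online learnability. Linear functions with unit-norm weights and features in a Hilbert space form a shallow class. A class containing all thresholds of an infinite-valued statistic is not shallow.

We use the following theorem of Rakhlin, Sridharan, and Tewari [21], applied to the dual class. If $\mathcal F$ is shallow, there are numbers $\rho_T\to0$ such that every adapted $\mathcal F$-valued process on a finite probability space satisfies
$$\mathbb E\sup_{y\in Y}\sum_{t=1}^T\big(f_t(y)-\mathbb E_{t-1}f_t(y)\big)\le T\rho_T.\tag{5}$$

**Theorem 3 (Dichotomy).** *Let $\mathcal F$ be a class.*

*(a) If $\mathcal F$ is shallow, then $\inf_m\Gamma_{\mathcal F}(m,\delta)>0$ for every $\delta>0$.*

*(b) Otherwise, there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $m\ge8$,*
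$$\frac{\delta^2}{8\ln m}\le\Gamma_{\mathcal F}(m,\delta)\le\frac3{\lfloor\log_4(m/2)\rfloor}.$$

*Proof.* (a) Choose $T$ with $\rho_T\le\delta/2$. Take a $\delta$-separated family and a circulation $x$ of total mass one, and put $\eta=\sum_k\|D_k\|_{\mathcal F}$. By Lemma 1, it suffices to show that $\eta\ge\delta/(2T)$.

Let $(J_t)$ be the stationary chain with $\Pr[J_{t-1}=k,J_t=j]=x_{jk}$, and let $v_t=\sigma_{J_t}$. Then
$$\mathbb E\,\big\|\mathbb E_{t-1}[v_t-v_{t-1}]\big\|_{\mathcal F}=\eta.$$
Choose $f_t\in\mathcal F$, as a function of $(J_{t-1},J_t)$, with $\langle v_t-v_{t-1},f_t\rangle\ge\delta$. Put $\varphi_t=f_t-\mathbb E_{t-1}f_t\in2\mathcal F$. Then
$$\mathbb E\langle v_{t-1},\varphi_t\rangle=0,\qquad \mathbb E\langle v_t-v_{t-1},\varphi_t\rangle\ge\delta-\eta,\qquad \mathbb E\langle v_T-v_t,\varphi_t\rangle\ge-2(T-t)\eta .$$
Add these three relations, sum over $t$, and apply (5):
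$$T\delta-T^2\eta\le\mathbb E\Big\langle v_T,\sum_t\varphi_t\Big\rangle\le T\delta/2 .$$
Hence $\eta\ge\delta/(2T)$.

(b) The lower bound is Theorem 1. For the upper bound, fix $\alpha$ for which $\alpha$-trees of every depth exist, and set $\delta_0=\alpha/2$. Take such a tree of depth $2d$, where $d=\lfloor\log_4(m/2)\rfloor$. Call the $4^t$ nodes at depth $2t$ *level $t$*. Assign to each node the uniform mixture of the leaves below it.

Two nodes on the same level are at distance at least $\alpha$, as witnessed by the function at their last common ancestor. Keep a node if it is at distance at least $\alpha/2$ from every node on the earlier levels. The kept nodes are $\delta_0$-separated, and there are at most $2\cdot4^d\le m$ of them.

By the triangle inequality, each earlier node excludes at most one node of level $t$. There are fewer than $4^t/3$ earlier nodes, so at least two thirds of each level is kept. Follow a uniformly random path from the root. Let $v_t$ be the belief at level $t$, and let $J_t$ be the most recent kept node. Lemma 2 gives $\gamma\cdot 2d/3\le2$. ∎

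## 5 Efficient Installation

When actions are routes, plans, or messages of $\lambda$ bits, we have $\ln m\le\lambda$, and Theorem 1 still gives an inverse-polynomial gap for inverse-polynomial $\delta$. If the pairwise tests are small circuits, Corollary 1 shows that each $u_j$ can also be a small circuit. We now ask whether *one* small circuit can compute $(j,y)\mapsto u_j(y)$.

**One-Way Functions.** Circuit families may be indexed by any infinite set of lengths, and size counts inputs and outputs. We say that *one-way functions exist* if some polynomial-size family can be inverted only with negligible probability by every polynomial-size family. We use two standard facts.

- **(F1)** If one-way functions exist, there is a polynomial-size generator $G:\{0,1\}^\nu\to\{0,1\}^{4\nu}$, for infinitely many $\nu$, whose output polynomial-size circuits cannot distinguish from uniform [10].
- **(F2)** Otherwise, there is a constant $C$ with the following property. For every $N\ge2$ and every circuit $g$ of size at most $N$, there is a randomized circuit $I$ of size at most $N^C$ such that, for uniform $x$, the pairs $(x,g(x))$ and $(I(g(x)),g(x))$ are within total variation $1/N$.

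Fact (F2) is the theorem of Impagliazzo and Luby [13] that distributionally one-way functions yield one-way functions. A single $C$ suffices because counterexamples for $C=1,2,\dots$ would have unbounded $N$ and would form a distributionally one-way family.

We say that a recommendation $j$ is *$\gamma$-enforced* if $\operatorname{gap}(j,k)\ge\gamma$ for every action $k\ne j$.

**Theorem 4 (Efficient Installability).**

*(a) Suppose one-way functions do not exist. Let $\sigma$ be sampled by a circuit of size $N$, with the player's action and the opponents' profile each encoded in $\lambda\ge4$ bits. Let $\delta,\eta\in[2^{-\lambda},1]$, and suppose the conditionals are at pairwise $\ell_1$ distance at least $\delta$. Then some circuit of size $\operatorname{poly}(N,1/\delta,1/\eta)$ computes a reward in $[-1,1]$ under which the recommendation is $\delta^2/(2000\lambda^2)$-enforced with probability at least $1-\eta$. Every $\lambda$-bit string is allowed as a deviation.*

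*(b) Suppose one-way functions exist. Then there is a polynomial-size samplable family of three-player behaviors, in which every action is recommended, with two properties.*

- *For each player, one polynomial-size circuit, given actions $j\ne k$ and a sample from $\sigma_j$ or $\sigma_k$, identifies the source without error.*
- *For every polynomial-size reward in $[-1,1]$ and every inverse polynomial $\gamma$, player 1's recommendation is $\gamma$-enforced with only negligible probability.*

Part (a) is proved in Appendix A. For part (b), we arrange the actions in long chains. Each action holds the keys needed to check the evidence for every later action, but not its own evidence. A pairwise test can use the earlier of its two actions. A reward sees only the action that was played.

*Proof of (b).* Let $G$ be as in (F1).

**Commitments.** Identify $\{0,1\}^{4\nu}$ with a finite field, and $\{0,1\}^\nu$ with an additive subgroup of it. Define
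$$\operatorname{Com}(x;r)=G(r)+Rx .$$
At most $2^{3\nu}$ field elements $R$ satisfy $G(r)-G(r')=R(x'-x)$ for some $r,r'$ and $x\ne x'$. Fix any other $R$. Then $\operatorname{Com}(x;r)$ determines $x$.

**The behavior.** Label the root of a binary tree of depth $\nu$ with a uniform seed $s$. Label the children of a node labelled $K$ with the first two $\nu$-bit blocks of $G(K)$. Let $K_0,\dots,K_M$ be the leaf labels, where $M=2^\nu-1$.

For $1\le t\le M$, let $B_t$ list the labels of the right siblings along the path to leaf $t-1$. From $t$ and $B_t$, one can efficiently compute any $K_{t'}$ or $B_{t'}$ with $t'\ge t$.

The mediator draws $s$, $r$, and $t\in\{1,\dots,M\}$ uniformly, and sets $c=\operatorname{Com}(s;r)$. It recommends
$$j_t=(c,t,B_t)\ \text{ to player 1},\qquad y=\big(c,\operatorname{Com}(t;K_{t-1})\big)\ \text{ to both players 2 and 3}.$$
Each player's action set is the set of its possible recommendations. Since $c$ determines $s$, player 1's conditionals are point masses.

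**Pairwise tests.** Players 2 and 3 are tested by comparison with each other. For player 1, if the two actions have different values of $c$, we select the one that matches $y$. Otherwise they are $j_t$ and $j_{t'}$ for the same seed, with $t<t'$. We compute $K_{t'-1}$ from $B_t$, and select $j_{t'}$ exactly when $y$ contains $\operatorname{Com}(t';K_{t'-1})$. This never errs, because a commitment determines its content.

**Hiding.** Let $U$ be an independent uniform string. We claim that $(j_t,y)$ and $(j_t,(c,U))$ are indistinguishable.

Fix $t$. First replace $G(r)$, and hence $c$, by a uniform string. Next replace the $\nu$ applications of $G$ along the path to leaf $t-1$ by uniform strings, from the root down. Now $K_{t-1}$ is uniform and independent of $(c,B_t)$, so we may also replace $G(K_{t-1})$. By (F1), each step is undetectable.

After these steps, the last component of $y$ is uniform and independent of everything else. Undoing the replacements in the other components proves the claim.

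**No enforcement.** Fix a polynomial-size reward $u$, an inverse polynomial $\gamma\le1$, and a polynomial $W$. If $j_t$ is $\gamma$-enforced, then
$$u_{j_t}(y)\ge u_{j_{t'}}(y)+\gamma\qquad\text{for all } t<t'\le\min(t+W,M).\tag{6}$$
A polynomial-size circuit can check (6) from $(j_t,y)$. So replacing $y$ by $(c,U)$ changes the probability of (6) only negligibly.

After this replacement, condition on $s$, $r$, and $U$. The numbers $u_{j_t}(c,U)$ form a fixed sequence in $[-1,1]$, and $t$ is still uniform. Within a block of $W$ consecutive indices, the values at successive indices satisfying (6) decrease by at least $\gamma$. Each block therefore contains at most $3/\gamma$ such indices. For large $\nu$, at most $2M/W$ blocks cover all indices.

Hence $j_t$ is $\gamma$-enforced with probability at most $6/(\gamma W)$ plus a negligible term. Since $W$ is an arbitrary polynomial, this probability is negligible. ∎

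## 6 Conclusion

The pairwise characterization of strict installability survives the restriction of each action's reward to any closed, convex, symmetric class of bounded functions, up to an added constant. Separation $\delta$ guarantees a gap of order $\delta^2/\log m$, and the logarithm can be removed exactly for shallow classes. When the entire reward must be one small circuit, the characterization survives for efficiently samplable targets, on almost all recommendations, exactly when one-way functions do not exist.

As in [15], the installed equilibrium is strict but need not be unique. We have not determined the exact worst-case gap for all $\delta<m^{-1/2}$, or whether the factor $\lambda^2$ in Theorem 4(a) can be reduced to $\lambda$.

## References

[1] Y. Awaya and V. Krishna. Correlated equilibrium: Anything goes. arXiv:2612.26748, 2026.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

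[3] R. Canetti, S. Halevi, and J. Katz. A forward-secure public-key encryption scheme. *EUROCRYPT*, 2003.

[4] Y. Chen and F.-Y. Yu. Optimal scoring rule design under partial knowledge. arXiv:2107.07420, 2021.

[5] J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.

[6] O. Goldreich. A note on computational indistinguishability. *Information Processing Letters*, 1990.

[7] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

[8] B. Han, Y. Wu, S. Cheng, and X. Zhu. The game changer problem: Controlling equilibria with discrete rewards. arXiv:2606.29012, 2026.

[9] J. Hartline, Y. Li, L. Shan, and Y. Wu. Optimization of scoring rules. arXiv:2007.02905, 2020.

[10] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

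[11] R. Ilango, H. Ren, and R. Santhanam. Robustness of average-case meta-complexity via pseudorandomness. *STOC*, 2022.

[12] R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. *FOCS*, 1990.

[13] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[14] C. Kizilkale, A. Rodriguez, and R. Vohra. Which probability measures are strict correlated equilibria? *Games and Economic Behavior*, 159:442–443, 2026.

[15] J. McMahan, Y. Wu, Y. Chen, X. Zhu, and Q. Xie. Optimally installing strict equilibria. arXiv preprint, March 2025.

[16] M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 1991.

[17] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 2013.

[18] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

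[19] D. Rahman. But who will monitor the monitor? *American Economic Review*, 2012.

[20] M. Raja. Finitely dentable functions, operators and sets. *Journal of Convex Analysis*, 2008.

[21] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

[22] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[23] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

## A Proof of Theorem 4(a)

We use a logarithmic score. A deviator may choose an input on which an inverter fails, so our probability estimates must never be too large, on any input. The following lemma is a conditional form of the hashing estimates in [11, 12].

**Lemma 3.** *Assume (F2). Let a circuit $J$ sample $k\in\{0,1\}^\lambda$. Let $s_k$ be the law of a circuit $S(k;r)\in\{0,1\}^\lambda$ for uniform $r\in\{0,1\}^L$. For every $\beta\in(0,1)$, some circuit of size polynomial in $|J|$, $|S|$, and $1/\beta$ computes numbers $q_k(y)$ such that*
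$$0\le q_k(y)\le s_k(y)\ \text{ for all }k,y,\qquad \mathbb E_{k\sim J}\|q_k-s_k\|_1\le\beta.$$

*Proof.* Let $\xi\in(\beta/12,\beta/6]$ be a power of two, and let $L'=L+\log_2(1/\xi)$. For $1\le\ell\le L'$, let $h:\{0,1\}^L\to\{0,1\}^\ell$ be a random affine map. By (F2), after fixing coins, some circuit inverts
$$(x,r,h)\mapsto\big(J(x),\,S(J(x);r),\,h,\,h(r)\big)$$
with failure probability at most $\xi/L'$. Let $\phi_\ell(k,y)$ be its failure probability given that the first two outputs are $(k,y)$.

For arbitrary $(k,y)$, run this inverter on $(k,y,h,z)$ with $h$ and $z$ uniform. Let $P_\ell(k,y)$ be the probability that it returns an $r$ with $S(k;r)=y$ and $h(r)=z$. There are $Z=2^Ls_k(y)$ preimages of $y$ under $S(k;\cdot)$, so $P_\ell\le Z2^{-\ell}$.

If $Z\ge1$, some $\ell\le L'$ satisfies $\xi/2<Z2^{-\ell}\le\xi$. For this $\ell$, a given preimage collides with another under $h$ with probability at most $\xi$. Counting the preimages that do not collide and on which the inverter succeeds gives
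$$P_\ell\ge Z2^{-\ell}(1-\xi-\phi_\ell).$$

By Hoeffding's inequality and a union bound, we can hard-wire $O(\lambda/\xi^4)$ pairs $(h,z)$ for each $\ell$ so that the empirical frequency $\hat P_\ell$ is within $\xi^2$ of $P_\ell$ for all $(k,y)$. Define
$$q_k(y)=\max\Big\{0,\ \max_\ell2^{\ell-L}\big(\hat P_\ell(k,y)-\xi^2\big)\Big\}.$$
The two bounds on $P_\ell$ give
$$s_k(y)\Big(1-5\xi-\sum_\ell\phi_\ell(k,y)\Big)\le q_k(y)\le s_k(y).$$
Summing over $y$ and averaging over $k$ bounds the error by $6\xi\le\beta$. ∎

*Proof of Theorem 4(a).* Let $p$ be the law of the recommendation, and set
$$a=\frac{\delta^2}{100\lambda},\qquad \sqrt\beta=\min\Big\{\frac a{50\lambda},\frac\eta{100}\Big\},\qquad\omega=2^{-6\lambda},\qquad\zeta=2^{\lambda}\omega .$$
Our assumptions give $\zeta\le\delta^22^{-3\lambda}\le a/10$.

**The reward.** Apply (F2) to the map from the mediator's seed to the recommendation. Rerunning the mediator on the inverter's output gives a circuit $S(k;r)$, defined for every string $k$, whose laws satisfy $\mathbb E_{j\sim p}\|s_j-\sigma_j\|_1\le\beta$.

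Lemma 3 gives estimates $q_k\le s_k$. Applied with $J$ constant, it also gives estimates $0\le\hat p\le p$ with $\|\hat p-p\|_1\le\beta$. Define
$$u_k(y)=\ln\big(q_k(y)+\omega\big)+a\ln\big(\hat p(k)+\omega\big).$$
Then $|u_k(y)|\le5\lambda$, and the second term varies by at most $5\lambda a=\delta^2/20$.

Call an action $j$ *good* if
$$p(j)\ge2^{-3\lambda},\qquad\hat p(j)\ge p(j)/2,\qquad\|q_j-s_j\|_1+\|s_j-\sigma_j\|_1\le\sqrt\beta .$$
By Markov's inequality, the other actions have total probability at most $\mu:=2^{-2\lambda}+4\sqrt\beta$.

**Scores.** Let
$$\Phi(j,k)=\langle\sigma_j,\ln(q_k+\omega)\rangle+\operatorname{Ent}(\sigma_j).$$
For $\omega\le z<x\le1$, we have $x\ln(x/z)\le(x-z)(1+\ln(1/\omega))$. So every good $j$ satisfies
$$\Phi(j,j)\ge-5\lambda\sqrt\beta\ge-a/10 .$$

For any string $k$, the distribution $\tilde s_k=(s_k+\omega)/(1+\zeta)$ is within $2\zeta$ of $s_k$ in $\ell_1$. Since $q_k\le s_k$,
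$$\Phi(j,k)\le\zeta-\mathrm{KL}(\sigma_j\|\tilde s_k).$$

Say that $k$ *imitates* $j$ if $\|s_k-\sigma_j\|_1<\delta/2$. Let $j$ be good and let $k\ne j$.

- If $k$ does not imitate $j$, Pinsker's inequality gives $\Phi(j,k)\le-\delta^2/9$. Hence
$$\operatorname{gap}(j,k)\ge\delta^2/9-a/10-\delta^2/20\ge a/3.$$
- If $p(k)\le p(j)/8$, then $\hat p(k)+\omega\le p(j)/4\le\hat p(j)/2$. Hence
$$\operatorname{gap}(j,k)\ge a\ln2-a/10-\zeta\ge a/3.$$

**Imitators.** It remains to bound the probability of the good actions $j$ that are imitated by some $k\ne j$ with $p(k)>p(j)/8$. Such a $k$ has positive probability, so separation gives $\|s_k-\sigma_k\|_1>\delta/2$. Thus $k$ is not good. Separation also shows that each $k$ imitates at most one action. These actions $j$ therefore have total probability at most $8\mu$.

So the recommendation is $(a/3)$-enforced except with probability $9\mu\le\eta$. Dividing the reward by $5\lambda$ gives a gap of $\delta^2/(1500\lambda^2)$. Computing the logarithms to $O(\lambda)$ bits preserves a gap of $\delta^2/(2000\lambda^2)$. ∎
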